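# THE CONES THAT ADMIT A LAGRANGE MULTIPLIER RULE FOR PSEUDO-LIPSCHITZ MULTIFUNCTIONS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the closed convex cones for which the exact Lagrange multiplier rule, in Fritz John form, holds at all local Pareto solutions of all cone constrained problems with closed pseudo-Lipschitz multifunctions in Banach spaces. With Clarke coderivatives, the rule holds if and only if the cones are sequentially normally compact. Otherwise it fails for a single-valued locally Lipschitz map whose strict Hadamard derivative is the identity. When the graphs and the abstract constraint set are approximately convex (for instance, subsmooth), the necessary and sufficient condition is a strictly weaker one, which we call block normal compactness. The positive cone of a Banach lattice satisfies it exactly when no positive operator maps the lattice onto $c_0$ or onto an infinite dimensional reflexive lattice. In weakly compactly generated spaces both conditions reduce to dual compactness.

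**Key words.** multifunction, coderivative, Pareto solution, normal compactness, subsmooth set, Banach lattice

**AMS subject classifications.** 49J52, 90C29, 46B42

## 1. Introduction

Let $Y_0,\dots,Y_m$ be real Banach spaces and $C_i\subset Y_i$ be closed convex cones. Throughout, $C_0$ is assumed not to be a linear subspace. Given a Banach space $X$, a closed set $\Omega\subset X$, and multifunctions $F_i:X\to2^{Y_i}$ with closed graphs, consider the problem

$$C_0-\min F_0(x),\qquad F_i(x)\cap-C_i\neq\emptyset\quad(i=1,\dots,m),\qquad x\in\Omega. \tag{1.1}$$

A pair $(\bar x,\bar y_0)$, with $\bar x$ feasible and $\bar y_0\in F_0(\bar x)$, is a *local Pareto solution* if
$$F_0(x)\cap(\bar y_0-C_0)\subset\bar y_0+C_0$$
for all feasible $x$ near $\bar x$. Fix such a pair and points $\bar y_i\in F_i(\bar x)\cap-C_i$ $(1\le i\le m)$. The *Lagrange multiplier rule* asserts that there are $c_i^*$ in the dual cones $C_i^+$ with

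$$\sum_{i=0}^m\|c_i^*\|=1,\qquad \langle c_i^*,\bar y_i\rangle=0\ \ (i\ge1),\qquad 0\in\sum_{i=0}^mD_c^*F_i(\bar x,\bar y_i)(c_i^*)+N_c(\Omega,\bar x). \tag{1.2}$$

Here $N_c$ is the Clarke normal cone and $D_c^*$ is the associated coderivative.

Zheng and Ng [19] proved a fuzzy multiplier rule for (1.1) with arbitrary cones. To pass to an exact rule they assumed each cone to be *dually compact*: for some compact set $K$, every $u\in C_i^+$ satisfies $\|u\|\le\max_{y\in K}\langle u,y\rangle$. They also required Asplund spaces or a normal closedness condition. Exact rules for compactly epi-Lipschitzian constraint sets go back to Jourani and Thibault [12]; see also [5]. In Asplund spaces it suffices that the cones be *sequentially normally compact* (SNC), meaning that weak\* null sequences in $C_i^+$ are norm null [3, 15]. These notions are compared in [10]. On the negative side, Borwein and Zhu [6] gave convex examples in which exact calculus rules fail without such assumptions. Ernst and Théra [8] described the unbounded closed convex sets in Hilbert space that can be separated from every disjoint closed convex set.

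This paper answers the question behind these results: for which cones is (1.2) true? The answer depends on the regularity of the data. We assume that each $F_i$ is pseudo-Lipschitz at $(\bar x,\bar y_i)$, and we place no restriction on the Banach spaces.

(i) The rule holds for all such problems if and only if every $C_i$ is SNC (Theorem 4.1). Sufficiency is proved by the standard method, and the new part is necessity. If one cone is not SNC, the rule fails for a single-valued locally Lipschitz map with $\Omega=X$, whose strict Hadamard derivative at the solution is the identity.

(ii) The rule holds for all such problems with approximately convex $\Omega$ and approximately convex graphs if and only if every $C_i$ is *block normally compact* (Theorem 4.2). It then holds with Fréchet coderivatives. This class contains convex, strictly differentiable, and subsmooth data.

Block normal compactness is strictly weaker than SNC. Thus (ii) gives multipliers for nonconvex problems over cones that satisfy none of the compactness conditions above. Its proof rests on Lemma 3.2, which supplies one rate of tangency for a dense set of tangent directions of an approximately convex set, with no separability assumption.

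Section 5 identifies the two conditions in concrete spaces. In weakly compactly generated spaces, and so in all separable or reflexive ones, both are equivalent to dual compactness. There the hypothesis of [19] cannot be weakened. For Banach lattices we give an operator characterization, and two Orlicz spaces show that all three conditions differ in general.

## 2. Preliminaries

We write $B_X$ for the closed unit ball, $B(a,r)$ for an open ball, $d_A=d(\cdot,A)$, and $t^-=\max\{-t,0\}$. The Clarke and Fréchet normal cones are $N_c$ and $\hat N$, and $\hat N\subset N_c$. We put
$$D_c^*F(x,y)(y^*)=\{x^*:(x^*,-y^*)\in N_c(\operatorname{Gr}F,(x,y))\},$$
and define $\hat D^*F$ in the same way from $\hat N$. A multifunction $F$ is *pseudo-Lipschitz* at $(\bar x,\bar y)$ if, for some $L$ and some neighborhood $W$ of $\bar y$,
$$F(x)\cap W\subset F(x')+L\|x-x'\|B_Y$$
for all $x,x'$ near $\bar x$. The following facts about the Clarke subdifferential $\partial$ are in [7, Chapter 2].

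PROPOSITION 2.1. *Let $f,g$ be locally Lipschitz functions and $A$ be a closed set.*

(a) *The set $\partial f(z)$ is weak\* compact and bounded by the local Lipschitz constant. It contains $0$ at a local minimizer, and it is the usual subdifferential if $f$ is convex. Moreover, $\partial(f+g)(z)\subset\partial f(z)+\partial g(z)$.*

(b) *If $z_k\to z$ and $z_k^*\in\partial f(z_k)$, then every weak\* cluster point of $(z_k^*)$ lies in $\partial f(z)$.*

(c) *For $a\in A$ one has $\partial d_A(a)\subset N_c(A,a)$. If $f$ is $\ell$-Lipschitz, a local minimizer of $f$ over $A$ is a local minimizer of $f+\ell d_A$.*

For a sequence $(u_n)$ in a dual space $Y^*$, let $Q_n$ be the set of finite nonnegative combinations of the $u_k$ with $k\ge n$.

DEFINITION 2.1. A sequence $(u_n)$ of unit vectors of $Y^*$ is *block null* if every bounded sequence $(q_n)$ with $q_n\in Q_n$ is weak\* null. A closed convex cone $C\subset Y$ is *block normally compact* (BNC) if $C^+$ contains no block null sequence.

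A block null sequence is weak\* null, and its subsequences are block null. Since weak\* null sequences converge uniformly on compact sets,
$$\text{dually compact}\ \Longrightarrow\ \text{SNC}\ \Longrightarrow\ \text{BNC}.$$

The next selection argument is that of Johnson and Rosenthal [11].

LEMMA 2.1. *Every weak\* null sequence of unit vectors in $Y^*$ has a subsequence $(v_n)$ for which there are increasing finite dimensional subspaces $G_n\subset Y$ with*

$$\|q\|\le2\|q|_{G_n}\|\ \ \text{for } q\in\operatorname{span}\{v_1,\dots,v_n\},\qquad \|v_k|_{G_n}\|\le4^{-k}\ \ \text{for }k>n, \tag{2.1}$$

$$\max_k|t_k|\le4\Big\|\sum_kt_kv_k\Big\|\quad\text{for all finite sums.} \tag{2.2}$$

*Proof.* Call the given sequence $(u_j)$. For every $f\in Y^*$, weak\* lower semicontinuity gives
$$\liminf_j\|u_j-f\|\ge\max\{\|f\|,1-\|f\|\}\ge\tfrac12.$$
By compactness, $\liminf_jd(u_j,H)\ge1/2$ for every finite dimensional subspace $H\subset Y^*$.

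Start with $G_0=\{0\}$. At step $n$, choose a later term $v_n$ with $\|v_n|_{G_{n-1}}\|\le4^{-n}$ whose distance from $\operatorname{span}\{v_1,\dots,v_{n-1}\}$ exceeds $1/3$. There is $a_n\in3B_Y$ with $\langle v_n,a_n\rangle=1$ and $\langle v_k,a_n\rangle=0$ for $k<n$. Take $G_n$ containing $G_{n-1}$ and $a_n$, and large enough for the first inequality of (2.1).

If $q=\sum t_kv_k$ and $|t_n|$ is maximal, then
$$3\|q\|\ge|\langle q,a_n\rangle|\ge|t_n|\Big(1-3\sum_{k>n}4^{-k}\Big)\ge\tfrac34|t_n|.$$
This is (2.2). □

Condition (b) below is a one-sided counterpart of the absence of strongly normal sequences in the sense of Śliwa [17].

PROPOSITION 2.2. *For a closed convex cone $C\subset Y$ the following are equivalent.*

(a) *$C$ is BNC.*

(b) *For every sequence $(u_n)$ of unit vectors in $C^+$, the convex cone $\{y:\sum_n\langle u_n,y\rangle^-<\infty\}$ is not dense in $Y$.*

(c) *For every such sequence, the set $\{y:\langle u_n,y\rangle\ge0\text{ for all large }n\}$ is not dense in $Y$.*

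*Proof.* (a)⇒(b). Suppose that the cone in (b) is dense. A bounded sequence of functionals whose lower limit is nonnegative on a dense set is weak\* null. In particular $(u_n)$ is weak\* null, and we may pass to the subsequence $(v_n)$ of Lemma 2.1. If $q_n\in Q_n\cap B_{Y^*}$, then (2.2) gives
$$\langle q_n,y\rangle\ge-4\sum_{k\ge n}\langle v_k,y\rangle^-.$$
The right side tends to $0$ on a dense set, so $(q_n)$ is weak\* null. Hence $(v_n)$ is block null.

(b)⇒(c) is clear.

(c)⇒(a). Suppose that $(v_n)\subset C^+$ is block null. We may assume (2.1) and (2.2). Put
$$p_N(y)=\sup\{-\langle q,y\rangle:q\in Q_N\cap B_{Y^*}\}.$$
Each $p_N$ is nonnegative and continuous, and $p_N(y)\to0$ as $N\to\infty$ for every $y$.

Fix $N$ and $y$ with $p:=p_N(y)>0$. Choose $M>N$ with $4p_{M+1}(y)+2^{1-M}p\le p/2$. Let $Q'$ be the convex cone generated by $v_N,\dots,v_M$. By (2.1),
$$\max\{\langle q,y+w\rangle:w\in2pB_{G_M}\}\ge0\qquad\text{for every }q\in Q'\cap B_{Y^*}.$$
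The finite dimensional minimax theorem gives a single $w\in2pB_{G_M}$ with $\langle q,y+w\rangle\ge0$ for all $q\in Q'$.

Write any $q\in Q_N\cap B_{Y^*}$ as $q'+q''$ with $q'\in Q'$ and $q''\in Q_{M+1}$. By (2.1) and (2.2), $\|q''|_{G_M}\|\le2^{-M}$. Hence $\|q'\|\le3$ and $\|q''\|\le4$. It follows that
$$\langle q,y+w\rangle\ge\langle q'',y+w\rangle\ge-4p_{M+1}(y)-2^{1-M}p\ge-p/2.$$
Thus a step of length at most $2p_N(y)$ halves $p_N$. Iterating, we find $y'$ with $\|y'-y\|\le4p_N(y)$ and $p_N(y')=0$, that is, $\langle v_n,y'\rangle\ge0$ for all $n\ge N$. Since $p_N(y)\to0$, (c) fails. □

LEMMA 2.2. *A finite product of closed convex cones is SNC, respectively BNC, if and only if each factor is.*

*Proof.* The only nontrivial point is that a block null sequence $(u_n)$ in $C_1^+\times C_2^+$ yields one in a factor. Write $q=(q^1,q^2)$ and $\|q\|=\|q^1\|+\|q^2\|$.

If $\|q^1\|\ge\delta\|q\|$ on $Q_N$ for some $N$ and $\delta>0$, then $(u_n^1/\|u_n^1\|)_{n\ge N}$ is block null. Otherwise, choose unit vectors $q_n\in Q_n$ with $\|q_n^1\|\le16^{-n}$. They form a block null sequence, and we may assume that it satisfies (2.2). On the convex cone that it generates, $\|q^1\|\le\frac4{15}\|q\|$. The first case therefore applies to the second factor. □

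## 3. Approximately convex sets and fuzzy multipliers

We call a closed set $A$ *approximately convex* at $\bar a\in A$ if for every $\varepsilon>0$ there is $r>0$ such that

$$d(a+t(b-a),A)\le\varepsilon t\|b-a\|\qquad\text{for }a,b\in A\cap B(\bar a,r),\ t\in[0,1]. \tag{3.1}$$

This is the intrinsic approximate convexity of Ngai and Penot [16]. Closed convex sets have this property. So does the graph of $g+\Phi$, when $g$ is continuous and strictly Fréchet differentiable at the base point and $\Phi$ has a closed convex graph.

Following [2], $A$ is *subsmooth* at $\bar a$ if for every $\varepsilon>0$ there is $r>0$ such that

$$\langle x^*,b-a\rangle\le\varepsilon\|b-a\|\qquad\text{for }a,b\in A\cap B(\bar a,r) \tag{3.2}$$

and all $x^*\in N_c(A,a)$ with $\|x^*\|\le1$. Relations of the following kind are known (see [2, 16]); we include the proof.

LEMMA 3.1. (a) *If $A$ is subsmooth at $\bar a$, then it is approximately convex at $\bar a$.*

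(b) *If (3.1) holds, then (3.2) holds for all $x^*\in\partial d_A(a)$.*

*Proof.* (a) Take $\varepsilon,r$ as in (3.2). Let $a,b\in A\cap B(\bar a,r/5)$, and suppose $x=a+t(b-a)\notin A$. Ekeland's principle gives $w\in A$ with $\|w-x\|\le t\|b-a\|$ that minimizes $\|\cdot-x\|+\frac17\|\cdot-w\|$ over $A$. By Proposition 2.1 there is $x^*\in N_c(A,w)$ with $\|x^*\|\le\frac87$ and $\langle x^*,x-w\rangle\ge\frac67\|x-w\|$. On the other hand, (3.2) gives
$$\langle x^*,x-w\rangle\le\tfrac87\varepsilon\big((1-t)\|a-w\|+t\|b-w\|\big)\le\tfrac{24}7\varepsilon t\|b-a\|.$$
Hence $d(x,A)\le4\varepsilon t\|b-a\|$.

(b) For $x$ near $a$ and small $t>0$, take $a'\in A$ with $\|x-a'\|\le d_A(x)+t^2$. Then
$$d_A(x+t(b-a))-d_A(x)\le t^2+t\|a-a'\|+\varepsilon t\|b-a'\|.$$
So the Clarke directional derivative of $d_A$ at $a$ in the direction $b-a$ is at most $\varepsilon\|b-a\|$. □

The next lemma is the key to Theorem 4.2. In a separable space a common rate of tangency can be found by diagonalization. Here we instead move each direction slightly, by successive corrections at smaller and smaller scales. The resulting set is akin to the uniform tangent sets used in [4].

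LEMMA 3.2. *Let $S$ be a subset of a Banach space $Z$ with $0\in S$. Let $r_j$ decrease strictly to $0$, and suppose that*

$$d(tb,S)\le4^{-j}t\|b\|\qquad\text{for }b\in S\cap r_jB_Z,\ t\in[0,1],\ j\ge1. \tag{3.3}$$

*Put $D=\{h\in B_Z:d(r_jh,S)\le2^{-j}r_j\text{ for all large }j\}$. Then $d\big(b/(2\|b\|),D\big)\to0$ as $b\to0$ in $S\setminus\{0\}$.*

*Proof.* Let $b\in S$ and $r_{J+1}<2\|b\|\le r_J$ with $J\ge2$. Put $\sigma_J=2\|b\|$, $h_J=b/\sigma_J$, and $\sigma_j=r_j$ for $j>J$.

Suppose that $\sigma_jh_j\in S$ and $\|h_j\|\le1$. Apply (3.3) to $\sigma_jh_j$ with $t=\sigma_{j+1}/\sigma_j$. This gives $h_{j+1}$ with
$$\sigma_{j+1}h_{j+1}\in S,\qquad\|h_{j+1}-h_j\|\le2\cdot4^{-j}.$$
Since $\|h_J\|=1/2$ and the steps sum to at most $1/6$, the induction continues. The limit $h\in B_Z$ of $(h_j)$ satisfies $\|h-h_j\|\le2^{-j}$ for all $j\ge J$. Thus $h\in D$ and $\|h-h_J\|\le2^{-J}$. □

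We now return to (1.1). Let $Y=\prod Y_i$ carry the maximum norm, let $C=\prod C_i$, and let $Z=X\times Y$ carry the sum norm. Put $\bar y=(\bar y_0,\dots,\bar y_m)$ and $\bar z=(\bar x,\bar y)$. Define
$$A_i=\{(x,y)\in Z:y_i\in F_i(x)\}\ \ (0\le i\le m),\qquad A_{m+1}=\Omega\times Y,\qquad S=\bigcap_{i=0}^{m+1}A_i.$$
Write $d_i=d_{A_i}$ and $\Sigma(z)=\sum_{i=0}^{m+1}\partial d_i(z)$. In the rest of this section each $F_i$ is pseudo-Lipschitz at $(\bar x,\bar y_i)$.

LEMMA 3.3. *There are $\kappa>0$ and an open neighborhood $V$ of $\bar z$ such that*

$$d_S\le\kappa\sum_{i=0}^{m+1}d_i\quad\text{on }V. \tag{3.4}$$

*Let $f$ be convex and $1$-Lipschitz on $Y$, and let $0<\delta\le1$. If $z=(x,y)\in S\cap V$ locally minimizes $(x',y')\mapsto f(y')+\delta\|(x',y')-z\|$ over $S$, then*

$$0\in\{0\}\times\partial f(y)+2\kappa\Sigma(z)+\delta B_{Z^*}. \tag{3.5}$$

*Proof.* Given $z=(x,y)$ near $\bar z$, choose $w\in\Omega$ within $2d_{m+1}(z)$ of $x$. Choose also $(x_i,y_i')\in\operatorname{Gr}F_i$ within $2d_i(z)$ of $(x,y_i)$. The pseudo-Lipschitz property gives $y_i''\in F_i(w)$ with $\|y_i''-y_i'\|\le L\|w-x_i\|$. Then $(w,y'')\in S$, and (3.4) follows. Inclusion (3.5) follows from (3.4) and Proposition 2.1(a), (c). □

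The following is a version of the fuzzy rule of [19] for pseudo-Lipschitz data. Put $\hat y=(0,\bar y_1,\dots,\bar y_m)\in-C$.

PROPOSITION 3.1. *If $(\bar x,\bar y_0)$ is a local Pareto solution, then for all large $k$ there are $z_k\in S$ and unit vectors $u_k\in C^+$ such that*

$$\|z_k-\bar z\|\le\frac1k,\qquad\langle u_k,\hat y\rangle\ge-\frac2k,\qquad(0,-u_k)\in2\kappa\Sigma(z_k)+\frac1kB_{Z^*}. \tag{3.6}$$

*Proof.* Let $U$ be a closed neighborhood of $\bar x$ on which the Pareto condition holds. Take a unit vector $c\in C_0\setminus(-C_0)$ and put
$$b_k=(\bar y_0-k^{-2}c,0,\dots,0),\qquad f_k(y)=d(y-b_k,-C).$$
Then $f_k(\bar y)\le k^{-2}$. Also $f_k(y)>0$ for $(x,y)\in S\cap(U\times Y)$. Indeed, otherwise $x$ is feasible and $y_0\in\bar y_0-k^{-2}c-C_0$, so optimality forces $-c\in C_0$.

Ekeland's principle gives $z_k=(x_k,y_k)$ within $1/k$ of $\bar z$ that minimizes $f_k+k^{-1}\|\cdot-z_k\|$ over $S\cap(U\times Y)$. For large $k$, (3.5) yields $u_k\in\partial f_k(y_k)$ satisfying the last relation in (3.6). Since $f_k$ is a distance to a translated convex cone and $f_k(y_k)>0$, we have
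$$u_k\in C^+,\qquad\|u_k\|=1,\qquad\langle u_k,y_k-b_k\rangle=f_k(y_k)>0.$$
Finally, $\|y_k-b_k-\hat y\|\le2/k$. □

## 4. Lagrange multiplier rules

To prove (1.2) it is enough to find a unit vector $c^*=(c_0^*,\dots,c_m^*)\in C^+$ with

$$\langle c^*,\hat y\rangle\ge0,\qquad(0,-c^*)\in2\kappa\Sigma(\bar z). \tag{4.1}$$

Indeed, each $\langle c_i^*,\bar y_i\rangle$ with $i\ge1$ is nonpositive, so the first relation makes all of them zero. For $i\le m$, a normal to $A_i$ has only an $X^*$ component and a $Y_i^*$ component, and these form a normal to $\operatorname{Gr}F_i$. The second relation therefore gives the inclusion in (1.2).

A locally Lipschitz map $g$ has *strict Hadamard derivative* $T$ at $0$ if $(g(y+th)-g(y))/t\to Th$ as $y\to0$ and $t\downarrow0$, for each $h$. We denote by $P_i:Y\to Y_i$ the coordinate projections.

THEOREM 4.1. *The following are equivalent.*

(i) *Each $C_i$ is SNC.*

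(ii) *For every Banach space $X$ and every problem (1.1), the rule (1.2) holds at every local Pareto solution and for every choice of the $\bar y_i$ such that each $F_i$ is pseudo-Lipschitz at $(\bar x,\bar y_i)$.*

(iii) *There is no locally Lipschitz map $g:Y\to Y$ with $g(0)=0$, with strict Hadamard derivative the identity at $0$, and with $g(y)\notin-C$ for all $y\ne0$.*

*Proof.* (i)⇒(ii). The sequence $(u_k)$ of Proposition 3.1 is not weak\* null, so a subnet converges weak\* to some nonzero $u\in C^+$. Along a further subnet the $m+2$ summands from $\Sigma(z_k)$ in (3.6) converge as well. By Proposition 2.1(b),
$$\langle u,\hat y\rangle\ge0,\qquad(0,-u)\in2\kappa\Sigma(\bar z).$$
This is (4.1) up to normalization. Since normal cones are cones, (1.2) follows.

(ii)⇒(iii). Suppose that such a $g$ exists. Take $X=\Omega=Y$ and $F_i=P_ig$. If $x$ is feasible and $F_0(x)\in-C_0$, then $g(x)\in-C$, so $x=0$. Hence $(0,0)$ is a Pareto solution.

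The Clarke tangent cone to $\operatorname{Gr}F_i$ at $(0,0)$ contains $(h,P_ih)$ for every $h$. Therefore $D_c^*F_i(0,0)(c_i^*)\subset\{P_i^*c_i^*\}$. The inclusion in (1.2) then forces every $c_i^*$ to vanish, a contradiction.

(iii)⇒(i). Suppose that $C$ is not SNC. Take a weak\* null sequence $(v_n)$ of unit vectors in $C^+$ satisfying (2.2). The $n$th coordinate functional on $\operatorname{span}\{v_1,\dots,v_{n+1}\}$ has norm at most $4$. So there are $e_n\in5B_Y$ with
$$\langle v_k,e_n\rangle=\delta_{kn}\qquad\text{for }k\le n+1.$$

Let $\theta:\mathbb R\to[0,1]$ be $2$-Lipschitz, equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $(-1,1)$. For $r>0$ put $\tau(r)=\sqrt{\ln(3+1/r)}$. Then
$$\tau\ge1,\qquad\tau(r)\to\infty\ \text{ as }r\downarrow0,\qquad r|\tau'(r)|\le\frac1{2\tau(r)}.$$
Define $g(y)=y+p(y)$, where $p(0)=0$ and, for $y\ne0$,

$$p(y)=\sum_{n\ge1}\theta\big(\tau(\|y\|)-n\big)\big(\|y\|^2-\langle v_n,y\rangle\big)e_n. \tag{4.2}$$

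At each $y\ne0$ at most two terms are nonzero, and their indices are consecutive. If $n$ is an integer nearest to $\tau(\|y\|)$, the $n$th weight equals $1$, and
$$\langle v_n,g(y)\rangle=\|y\|^2>0.$$
Hence $g(y)\notin-C$.

The map $p$ is locally Lipschitz away from $0$, and $\|p(y)\|\le20\|y\|$ on $B_Y$. Let $0<r=\|y\|\le1$. Near $y$ only the terms with $|n-\tau(r)|\le1$ contribute, and there are at most three of them. The product rule gives

$$\limsup_{t\to0}\frac{\|p(y+th)-p(y)\|}{|t|}\le15\Big[\Big(\frac2{\tau(r)}+2r\Big)\|h\|+\sup_{n\ge\tau(r)-1}|\langle v_n,h\rangle|\Big]. \tag{4.3}$$

The right side is at most $75\|h\|$. For each fixed $h$ it tends to $0$ as $r\downarrow0$. By the mean value inequality along segments, $p$ is Lipschitz on $B_Y$ and has strict Hadamard derivative $0$ at $0$. Thus (iii) fails. □

*Remark.* The counterexample applies to every normal cone contained in Clarke's. In Asplund spaces, the proof of [19, Theorem 4.2] uses dual compactness only through the SNC property. So SNC is also necessary and sufficient for that theorem, which is stated with limiting coderivatives.

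THEOREM 4.2. *The following are equivalent.*

(i) *Each $C_i$ is BNC.*

(ii) *For every Banach space $X$ and every problem (1.1), the rule (1.2) holds with $\hat D^*$ and $\hat N$ in place of $D_c^*$ and $N_c$ at every local Pareto solution, provided that $\Omega$ is approximately convex at $\bar x$, each $F_i$ is pseudo-Lipschitz at $(\bar x,\bar y_i)$, and each $\operatorname{Gr}F_i$ is approximately convex at $(\bar x,\bar y_i)$.*

(iii) *The rule (1.2) holds at every local Pareto solution whenever $X=Y$, $F_i=P_i$, and $\Omega$ is closed and convex.*

*Proof.* (i)⇒(ii). By Lemma 2.2, $C$ is BNC. Each $A_i$ is approximately convex at $\bar z$. Let $z_k=(x_k,y_k)$ and $u_k$ be as in Proposition 3.1.

Fix $j\ge1$. Apply Lemma 3.1(b) to each $A_i$, with $\varepsilon$ chosen so that $2\kappa(m+2)\varepsilon\le2^{-j-1}$. By (3.6) there is $\rho_j\in(0,1]$ such that, for all large $k$ and all $z=(x,y)\in S$ with $\|z-\bar z\|\le\rho_j$,
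$$\langle u_k,y-y_k\rangle\ge-2^{-j}\|z-z_k\|.$$
For the same $k$ and $z$ it follows that

$$\langle u_k,y-\bar y\rangle\ge-2^{-j}\|z-\bar z\|-\frac2k. \tag{4.4}$$

By (3.1) and (3.4), the set $S-\bar z$ satisfies (3.3) for some sequence $r_j$ decreasing strictly to $0$ with $r_j\le\rho_j/2$. Let $D$ be the set given by Lemma 3.2. Choose $k(j)$ so large that (4.4) holds for $k=k(j)$ and $2/k(j)\le2^{-j}r_j$. Put $w_j=u_{k(j)}$ and
$$G=\Big\{y\in Y:\sum_j\langle w_j,y\rangle^-<\infty\Big\}.$$
This convex cone contains $C$, and by (3.6) it contains $\hat y$.

We claim that $\eta\in G$ whenever $h=(\xi,\eta)\in D$. For large $j$ there is $z=(x,y)\in S$ with $\|z-\bar z-r_jh\|\le2^{1-j}r_j$. Then $\|z-\bar z\|\le2r_j\le\rho_j$, and (4.4) gives
$$r_j\langle w_j,\eta\rangle\ge\langle w_j,y-\bar y\rangle-2^{1-j}r_j\ge-5\cdot2^{-j}r_j.$$
This proves the claim.

By Proposition 2.2(b), $G$ is not dense. So there is a unit vector $c^*\in Y^*$ that is nonnegative on $G$. In particular, $c^*\in C^+$, $\langle c^*,\hat y\rangle\ge0$, and $(0,c^*)$ is nonnegative on $D$.

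Lemma 3.2 now shows that, for each $\delta\in(0,1]$, the point $\bar z$ locally minimizes $\langle c^*,y\rangle+\delta\|z-\bar z\|$ over $S$. By (3.5),
$$(0,-c^*)\in2\kappa\Sigma(\bar z)+\delta B_{Z^*}.$$
The set $\Sigma(\bar z)$ is weak\* compact, so letting $\delta\downarrow0$ gives (4.1). Finally, $\partial d_i(\bar z)\subset\hat N(A_i,\bar z)$ by Lemma 3.1(b). Hence the rule holds with Fréchet normals.

(ii)⇒(iii) is immediate.

(iii)⇒(i). Suppose that $C$ is not BNC. By Proposition 2.2(c) there are unit vectors $v_n\in C^+$ for which
$$H=\{y:\langle v_n,y\rangle\ge0\text{ for all large }n\}$$
is dense. By Baire's theorem some $e\in Y$ has $\langle v_n,e\rangle\ne0$ for all $n$. After changing the sign of $e$ if necessary and passing to a subsequence, we have $\alpha_n:=\langle v_n,e\rangle/n>0$. Passing to a subsequence only enlarges $H$. Note that $\alpha_n\to0$, and put
$$\Omega=\{y:\langle v_n,y\rangle\ge\alpha_n\|y\|-\alpha_n^2\ \text{ for all }n\}.$$

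This set is closed and convex, and it contains $0$. If $y\in\Omega\cap-C$, then $\|y\|\le\alpha_n$ for all $n$, so $y=0$. Thus $(0,0)$ is a Pareto solution for $F_i=P_i$.

Let $w=h+\delta e$ with $h\in H$ and $\delta>0$. For large $n$,
$$\langle v_n,w\rangle\ge\delta n\alpha_n\ge\alpha_n\|w\|.$$
The finitely many remaining inequalities defining $\Omega$ hold at $tw$ for small $t>0$. So $tw\in\Omega$ for such $t$. The vectors $w$ are dense in $Y$, whence $N_c(\Omega,0)=\{0\}$. The inclusion in (1.2) then forces every $c_i^*$ to vanish, and (iii) fails. □

By Lemma 3.1(a), the theorem remains true with "subsmooth" in place of "approximately convex."

## 5. The cones in concrete spaces

PROPOSITION 5.1. *In a weakly compactly generated space $Y$, a closed convex cone $C$ is BNC if and only if it is SNC, if and only if it is dually compact.*

*Proof.* We use two standard properties of such spaces [9, Chapter 13]. First, every point in the weak\* closure of a bounded subset of $Y^*$ is the weak\* limit of a sequence from that subset. Second, there is a linearly dense set $\Gamma\subset Y$ such that each functional vanishes at all but countably many points of $\Gamma$.

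Suppose that $C$ is not dually compact. Then $0$ is in the weak\* closure of the unit vectors of $C^+$, since otherwise a finite set $K$ would establish dual compactness. So some sequence $(u_n)$ of these unit vectors is weak\* null. All the $u_n$ vanish outside one countable subset of $\Gamma$. A diagonal subsequence therefore satisfies $\sum_n|\langle u_n,\gamma\rangle|<\infty$ for every $\gamma\in\Gamma$. By Proposition 2.2(b), $C$ is not BNC. □

For the positive cone $E_+$ of a Banach lattice $E$, the SNC property is known as the dual positive Schur property of $E$; see [18]. Theorem 4.1 thus characterizes that property by a multiplier rule. We now describe the BNC property.

THEOREM 5.1. *For a nonzero Banach lattice $E$ the following are equivalent.*

(i) *$E_+$ is BNC.*

(ii) *No positive operator maps $E$ onto $c_0$ or onto an infinite dimensional reflexive Banach lattice.*

(iii) *Let $g$ be a continuous map from a Banach space into $E$ that is strictly Fréchet differentiable at $\bar x$. If $(\bar x,g(\bar x))$ is a local Pareto solution of $E_+-\min g(x)$, then $g'(\bar x)^*c^*=0$ for some nonzero $c^*\ge0$.*

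*Proof.* The implication (i)⇒(iii) follows from Theorem 4.2.

(i)⇒(ii). The adjoint of a positive surjection is a positive, weak\* continuous isomorphic embedding. Up to normalization, it therefore preserves positive block null sequences. The unit vectors of $\ell_1=c_0^*$ are block null. The dual of an infinite dimensional reflexive lattice contains a disjoint sequence of positive unit vectors. That sequence is basic, so by reflexivity it is block null.

Now suppose that (i) fails, and let $(u_n)\subset E_+^*$ be block null. We show that (ii) and (iii) both fail. We use the following facts.

- If the norm of $E^*$ is not order continuous, then $E$ has a sublattice that is lattice isomorphic to $\ell_1$ and is the range of a positive projection. If the norm is order continuous, then $E^*$ contains no copy of $c_0$ [14, section 2.4 and Proposition 2.3.11].
- If the norm of $E^*$ is order continuous, then for $v\in E_+^*$ and $\varepsilon>0$ there is $x\in E_+$ with $\langle v,(|y|-x)^+\rangle\le\varepsilon$ for all $y\in B_E$ [1, Theorem 4.19].

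In the first case $E$ maps positively onto $\ell_1$. In turn $\ell_1$ maps positively onto $c_0$, by sending its unit vectors to a dense sequence in the positive part of $B_{c_0}$.

In the order continuous case, $\|u_n\wedge v\|\le\varepsilon+\langle u_n,x\rangle$. So $\|u_n\wedge v\|\to0$ for each $v\ge0$. Pass to a subsequence with $\|u_n\wedge u_k\|\le2^{-n-k}$ for $n\ne k$, and put
$$v_n=\Big(u_n-\sum_{k\ne n}u_n\wedge u_k\Big)^+.$$
Since $v_n\le(u_n-u_k)^+$ for $k\ne n$, the $v_n$ are disjoint. Also $\|u_n-v_n\|\le2^{-n}$. A nonnegative combination $q=\sum_{k\ge n}t_kv_k$ has $t_k\le2\|q\|$, so it lies within $2^{2-n}\|q\|$ of $Q_n$. Hence $(v_n/\|v_n\|)$ is block null.

The closed span $W$ of the $v_n$ is a sublattice with an unconditional basis, and it contains no copy of $c_0$. By James's theorem [9, Chapter 4], either $W$ is reflexive or the basis is not shrinking.

If $W$ is reflexive, the restriction map $E\to W^*$ is positive. It is onto, because its adjoint is the inclusion of $W$ in $E^*$.

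If the basis is not shrinking, there are $\varphi\in W^*$ and normalized successive blocks $w_n$ with $\inf_n\varphi(w_n)>0$. Replacing $\varphi$ and $w_n$ by their moduli, we may take them positive. Then $(w_n)$ is equivalent to the basis of $\ell_1$, and it is weak\* null. So $x\mapsto(\langle w_n,x\rangle)_n$ maps $E$ positively onto $c_0$. Thus (ii) fails in every case.

In every case we have also obtained a surjection $Tx=(\langle w_n,x\rangle)_n$, with all $w_n\ge0$, onto a sequence space having the unit vectors as a basis. (For $W^*$, take $w_n=v_n$.) Choose $e\in E$ with $\langle w_n,e\rangle>0$ for all $n$. Let $X$ be the Banach space of all $x\in E$ with
$$\|x\|_X:=\|x\|+\sup_n\frac{n|\langle w_n,x\rangle|}{\langle w_n,e\rangle}<\infty.$$
It contains the preimage under $T$ of the finitely supported sequences. Since $T$ is open, $X$ is dense in $E$.

The map $g(x)=x+\|x\|_X^2e$ is strictly Fréchet differentiable at $0$, and $g'(0)$ is the inclusion $X\to E$. Hence $g'(0)^*$ is injective. For $x\ne0$ and large $n$,
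$$\langle w_n,g(x)\rangle\ge\langle w_n,e\rangle\big(\|x\|_X^2-\|x\|_X/n\big)>0.$$
So $(0,0)$ is a Pareto solution, and (iii) fails. □

The last two examples are Orlicz spaces with the Luxemburg norm. In both, $\|x\|\le1$ if and only if the modular satisfies $\rho(x)\le1$. We also use $\rho(\sup_nx_n)\le\sum_n\rho(x_n)$ for $x_n\ge0$.

*Example 5.1 (SNC but not dually compact).* Let $E$ be the Orlicz space on $[0,1]$ with $\rho(x)=\int_0^1(e^{|x|}-1)$. Suppose that $(u_n)$ is a weak\* null sequence of positive unit functionals. We may assume $n\langle u_n,1\rangle\le1/4$. Choose $x_n\in B_E\cap E_+$ with $\langle u_n,x_n\rangle\ge3/4$, and put $y_n=\frac12x_n1_{\{x_n>n\}}$. Then
$$\langle u_n,y_n\rangle\ge\tfrac14,\qquad\rho(y_n)\le e^{-n/2}.$$
So $y=\sup_ny_n$ belongs to $E$ and $\langle u_n,y\rangle\ge1/4$ for all $n$, a contradiction. Thus $E_+$ is SNC.

Suppose that $E_+$ were dually compact with compact set $K$. Let $a$ be the sum of the moduli of the points in a finite $\frac12$-net of $K$. Then $\|u\|\le2\langle u,a\rangle$ for all $u\ge0$, so $x\le2a$ for all $x\in B_E$. This is impossible, because $E$ contains functions that are unbounded on any given set of positive measure.

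*Example 5.2 (BNC but not SNC).* Let $M(t)=te^{-1/t}$ and $M(0)=0$; this function is convex on $[0,\infty)$. Let $E$ be the Orlicz sequence space with $\rho(x)=\sum_kM(|x_k|)$. Since $E\subset c_0$, the coordinate functionals show that $E_+$ is not SNC.

The coordinates of any $x\in B_E$ have modulus less than $2$. For $0<t\le2$ and $\lambda\ge1$,
$$M(t/\lambda)\le\lambda^{-1}e^{-(\lambda-1)/2}M(t)\le2\lambda^{-2}M(t).$$
Consequently,

$$\|x_1\vee\dots\vee x_r\|\le\sqrt{2r}\qquad\text{for }x_1,\dots,x_r\in B_E\cap E_+. \tag{5.1}$$

For $u\in E^*$, let $a(u)$ be the sequence of its values at the unit vectors. By (5.1), a positive unit functional has $a(u)\in c_0$ and $\|a(u)\|_\infty\le1$. Also by (5.1), a sum of $r$ positive unit functionals has norm at least $\sqrt{r/2}$.

Suppose that $(u_n)\subset E_+^*$ is block null. Then $a(u_n)\to0$ coordinatewise. For any $n$ and $r$ we can therefore choose, one after another, $r$ terms with indices at least $n$ whose sum $q$ has $\|a(q)\|_\infty<2$. Normalizing, with $r$ large, gives unit vectors $q_n\in Q_n$ with
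$$\|a(q_n)\|_\infty\le M(1/n)/8.$$

Choose $x_n\in B_E\cap E_+$ with $\langle q_n,x_n\rangle\ge3/4$. At most $1/M(1/n)$ coordinates of $x_n$ exceed $1/n$. Deleting them lowers the value of $q_n$ by at most $1/4$. Let $y_n$ be half of the remaining vector. Since $M(t/2)=\frac12e^{-1/t}M(t)$,
$$\langle q_n,y_n\rangle\ge\tfrac14,\qquad\rho(y_n)\le e^{-n}.$$
Thus $y=\sup_ny_n$ belongs to $E$ and $\langle q_n,y\rangle\ge1/4$ for all $n$. This contradicts block nullity, so $E_+$ is BNC.

In this ordered space, every approximately convex pseudo-Lipschitz problem with cone $E_+$ has multipliers at its local Pareto solutions. Yet by Theorem 4.1 some single-valued locally Lipschitz problem has none.

*Remark.* Let $\mathfrak b$ be the bounding number. In a space of density less than $\mathfrak b$, every weak\* null sequence of unit functionals has a subsequence that is absolutely summable on a dense set (see [13, Proposition 3.1]). By Proposition 2.2, SNC and BNC coincide in such spaces. Under the continuum hypothesis, the space of Example 5.2 has density $\aleph_1$. Since $\mathfrak b>\aleph_1$ is also consistent, it is independent of ZFC whether the rules of Theorems 4.1 and 4.2 hold for the same cones in all spaces of density $\aleph_1$.

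## REFERENCES

[1] C. D. Aliprantis and O. Burkinshaw, *Positive Operators*, Springer, Dordrecht, 2006.

[2] D. Aussel, A. Daniilidis, and L. Thibault, *Subsmooth sets: Functional characterizations and related concepts*, Trans. Amer. Math. Soc., 357 (2005), pp. 1275–1301.

[3] T. Q. Bao and B. S. Mordukhovich, *Relative Pareto minimizers for multiobjective problems: Existence and optimality conditions*, Math. Program., 122 (2010), pp. 301–347.

[4] M. Bivas, M. Krastanov, and N. Ribarska, *On tangential transversality*, arXiv:1810.01809, 2018.

[5] J. M. Borwein, Y. Lucet, and B. S. Mordukhovich, *Compactly epi-Lipschitzian convex sets and functions in normed spaces*, J. Convex Anal., 7 (2000), pp. 375–393.

[6] J. M. Borwein and Q. J. Zhu, *Limiting convex examples for nonconvex subdifferential calculus*, J. Convex Anal., 5 (1998), pp. 221–235.

[7] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

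[8] E. Ernst and M. Théra, *A converse to the Eidelheit theorem in real Hilbert spaces*, Bull. Sci. Math., 129 (2005), pp. 381–397.

[9] M. Fabian, P. Habala, P. Hájek, V. Montesinos, and V. Zizler, *Banach Space Theory*, Springer, New York, 2011.

[10] M. Fabian and B. S. Mordukhovich, *Sequential normal compactness versus topological normal compactness in variational analysis*, Nonlinear Anal., 54 (2003), pp. 1057–1067.

[11] W. B. Johnson and H. P. Rosenthal, *On $w^*$-basic sequences and their applications to the study of Banach spaces*, Studia Math., 43 (1972), pp. 77–92.

[12] A. Jourani and L. Thibault, *Approximations and metric regularity in mathematical programming in Banach space*, Math. Oper. Res., 18 (1993), pp. 390–401.

[13] J. Kąkol, *Normal sequences without strongly normal subsequences*, arXiv:2609.17432, 2026.

[14] P. Meyer-Nieberg, *Banach Lattices*, Springer, Berlin, 1991.

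[15] B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation*, Vols. I and II, Springer, Berlin, 2006.

[16] H. V. Ngai and J.-P. Penot, *Approximately convex sets*, J. Nonlinear Convex Anal., 8 (2007), pp. 337–371.

[17] W. Śliwa, *The separable quotient problem and the strongly normal sequences*, J. Math. Soc. Japan, 64 (2012), pp. 387–397.

[18] W. Wnuk, *On the dual positive Schur property in Banach lattices*, Positivity, 17 (2013), pp. 759–773.

[19] X. Y. Zheng and K. F. Ng, *The Lagrange multiplier rule for multifunctions in Banach spaces*, SIAM J. Optim., 17 (2006), pp. 1154–1175.
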